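# On the number of facets of tableau relaxations of cardinality-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A basic solution that violates a cardinality constraint with threshold $K$ gives rise to a disjunction of $K+1$ half-spaces in the nonnegative orthant of the $n$ nonbasic variables. Assuming that the disjuncts are nonempty, we determine the largest number of nontrivial facets that the closed convex hull of this disjunctive set can have, exactly and for all $n$ and $K$. The answer counts certain lattice paths. It equals $n-1$ for $K=1$ and $n\ge 2$, and it is asymptotic to $\binom{2K}{K}n^K/(2^KK!)$ for fixed $K$. To prove the upper bound, we deform the spanning trees that encode the facets and show that a weighted count of these trees never decreases. An explicit tableau attains the bound. We also obtain the maximum number of vertices of a dual transportation polyhedron whose cost matrix has given size and bounded Barvinok rank.

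**Keywords** Cardinality constraints · Disjunctive sets · Tableau cuts · Dual transportation polyhedra · Barvinok rank · Lattice paths

**Mathematics Subject Classification** 90C11 · 52B05 · 90C35 · 05A15

## 1 Introduction

A *cardinality-constrained linear program* (CCLP) is a linear program in which at most $K$ of some designated variables may be nonzero. Suppose that $K+1$ of them are positive in a basic feasible solution of the LP relaxation. At least one of these must vanish in every feasible solution. In terms of the nonbasic variables $t$, every feasible solution therefore belongs to a set of the form

$$Q=\bigcup_{l=1}^{K+1}\Big\{t\in\mathbb R^n_+\ \Big|\ \sum_{i=1}^n f_{li}t_i\ge 1\Big\}.\tag{1}$$

The same set arises whenever the interior of a polyhedron with $K+1$ facets is removed from a simplicial cone whose apex lies in that interior. It is thus a basic object in disjunctive programming [2].

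Ibaraki [9] derived a cut for (1) in the complementarity case $K=1$, and Nguyen [11] described the convex hull in that case. Kim, Tawarmalani, and Richard [10] treated arbitrary $K$. They split the tableau columns into two classes, of sizes $p$ and $q$. They then showed that the nontrivial facets of $\operatorname{cl\,conv}(Q)$ correspond to the vertices of a $p\times q$ dual transportation polyhedron. Their algorithms produce one facet at a time. In this paper, we ask how many facets there can be.

Two estimates follow from earlier work. Balinski and Russakoff [4] showed that a $p\times q$ dual transportation polyhedron has at most $\binom{p+q-2}{p-1}$ vertices, with equality for generic costs; see also [3,6]. This bound ignores $K$ and can be exponential in $n$. On the other hand, each facet is obtained in [10, Proposition 15] from $K+1$ multipliers, and counting the possible multipliers gives $O(n^K)$ facets for fixed $K$. Neither argument determines the maximum when $p$ and $q$ exceed $K+1$.

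The closest exact result we know for a disjunctive hull is due to Qu and Lee [12], who consider generalized cross polytopes. There, the disjuncts index one side of the transportation problem, and generic data attain a binomial bound. In (1), both sides are indexed by columns, and the disjuncts instead limit the *Barvinok rank* [5] of the cost matrix. The costs are then degenerate when $p,q>K+1$, even for a generic tableau, and different generic tableaux have different numbers of facets. An upper bound theorem for tropical polyhedra is proved in [1], but it concerns tropical extreme points rather than the vertices counted here. We are not aware of an earlier exact bound under a rank restriction.

Section 2 summarizes the results. Section 3 recalls the reduction of [10]. We prove the upper bound in Sect. 4 and show that it is attained in Sect. 5. Section 6 derives consequences, and Sect. 7 concludes.

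## 2 Overview of results

Throughout, $K\ge1$, $k=K+1$, and $\mathcal L=\{1,\dots,k\}$. As in [10], we treat the right-hand side of (1) as column $0$, with $f_{l0}=-1$. The set $\mathcal I_+$ consists of the columns with a positive entry, and $\mathcal I_-$ consists of the columns whose entries are all negative. We write $p=|\mathcal I_+|$ and $q=|\mathcal I_-|$. Then $0\in\mathcal I_-$ and $p+q\le n+1$. A facet is *nontrivial* if it is not defined by an inequality $t_i\ge0$.

Let $h_r(m)=\binom{m+r-1}{r}$ be the coefficient of $X^r$ in $(1-X)^{-m}$. For $\min\{p,q\}\le k$, define $\Phi_K(p,q)=\binom{p+q-2}{p-1}$. For $\min\{p,q\}\ge k$, define

$$\Phi_K(p,q)=\sum_{\substack{r,s\ge0\\ r+s\le K}}h_r(p-k)\,h_s(q-k)\binom{2K-r-s}{K-r}.\tag{2}$$

The two definitions agree when both apply. We show in Theorems 1 and 2 that, among sets (1) with nonempty disjuncts and given $p$ and $q$, **the maximum number of nontrivial facets of $\operatorname{cl\,conv}(Q)$ is exactly $\Phi_K(p,q)$.** Theorem 3 shows that, for given $n$, the maximum occurs when $p+q=n+1$ and $|p-q|\le1$.

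Formula (2) has a simple meaning. A *staircase* in a grid is a path of cells from the upper-left to the lower-right corner that moves down or right at each step. The $p\times q$ grid has $\binom{p+q-2}{p-1}$ staircases. Formula (2) counts those that contain at least $K+1$ cells of the lower-left $(K+1)\times(K+1)$ block; see Remark 1.

The upper bound is the main difficulty. Each facet corresponds to a spanning tree in a network that has one arc of length zero for each disjunct. We let the lengths of these arcs grow with a time parameter. An arc grows quickly if its disjunct is tight on at least two columns of each class, and slowly otherwise. With suitable weights on the trees, the total weight never decreases. At large times only one such arc remains in each tree, and the total weight can be bounded by a generating function that does not depend on the tableau. Comparing weighted counts on the two sides of a degeneracy is a familiar device in tropical geometry [7]. Here, the speeds and weights are chosen so that every change has the same sign.

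## 3 The dual transportation polyhedron of a tableau

We make the same standing assumption as [10].

**Assumption 1** Each disjunct of (1) is nonempty, i.e., each row of $f$ has a positive entry.

For $c\in\mathbb R^{\mathcal I_+\times\mathcal I_-}$, let

$$D(c)=\{\delta\in\mathbb R^{\mathcal I_+\cup\mathcal I_-}\mid \delta_0=0,\ \ \delta_j-\delta_i\le c_{ij},\ \forall(i,j)\in\mathcal I_+\times\mathcal I_-\},$$

and let $\nu(c)$ be its number of vertices. A point of $D(c)$ is a vertex if and only if its tight constraints form a connected graph on $\mathcal I_+\cup\mathcal I_-$. The following result combines Propositions 6, 8, and 9, Theorem 1, and Corollary 3 of [10].

**Proposition 1** ([10]) *Let $c_{ij}=\min\{\log(-f_{lj}/f_{li})\mid l\in\mathcal L,\ f_{li}>0\}$. The nontrivial facets of $\operatorname{cl\,conv}(Q)$ are in bijection with the vertices of $D(c)$. Vertex $\delta$ corresponds to the inequality*

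$$\sum_{i\in\mathcal I_+}e^{\delta_i}t_i-\sum_{j\in\mathcal I_-\setminus\{0\}}e^{\delta_j}t_j\ge1.$$

For a real matrix $a$ with rows $\mathcal L$ and columns $\mathcal I_+\cup\mathcal I_-$, define

$$c(a)_{ij}=\min_{l\in\mathcal L}\,(a_{lj}-a_{li}).\tag{3}$$

The matrices of this form are, by definition, those of Barvinok rank at most $k$ [5].

**Proposition 2** *The cost matrices that arise in Proposition 1 are exactly the matrices $c(a)$.*

*Proof* Given $f$, set $a_{lj}=\log(-f_{lj})$ for $j\in\mathcal I_-$. For $i\in\mathcal I_+$, set $a_{li}=\log f_{li}$ if $f_{li}>0$. Otherwise, choose $a_{li}$ so negative that row $l$ does not attain the minimum in (3).

Conversely, given $a$, set $f_{li}=e^{a_{li}-a_{l0}}$ for $i\in\mathcal I_+$ and $f_{lj}=-e^{a_{lj}-a_{l0}}$ for $j\in\mathcal I_-$. These data come from a feasible tableau of the CCLP with constraints $v_l=1-\sum_{i\ne0} f_{li}t_i$, $v\ge0$, $t\ge0$, and $\operatorname{card}(v)\le K$. □

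**Lemma 1** *If $c'$ is sufficiently close to $c$, then $\nu(c')\ge\nu(c)$.*

*Proof* Let $c^m\to c$. For a vertex $\delta$ of $D(c)$, choose a linear function that is maximized only at $\delta$. The polyhedra $D(c^m)$ are nonempty and pointed, and they have the same recession cone as $D(c)$. Hence this function has an optimal basis over each of them. Along a subsequence, that basis is constant. Its solutions converge to an optimal solution over $D(c)$, which must be $\delta$. Repeating this for each vertex gives a subsequence along which $\nu(c^m)\ge\nu(c)$. Since the original sequence was arbitrary, the result follows. □

**Example 1** Consider the disjunction

$$t_1+2t_3-4t_4-t_5\ge1\quad\vee\quad t_2+t_3-t_4-4t_5\ge1.$$

Here $K=1$, $\mathcal I_+=\{1,2,3\}$, and $\mathcal I_-=\{4,5,0\}$. The inequalities

$$\begin{aligned}4t_1+t_2+8t_3-t_4-4t_5&\ge1,& t_1+t_2+2t_3-t_4-t_5&\ge1,\\ t_1+2t_2+2t_3-2t_4-t_5&\ge1,& t_1+4t_2+4t_3-4t_4-t_5&\ge1\end{aligned}$$

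are valid and have connected graphs of tight constraints, so they define facets. The bound of [4] allows six nontrivial facets. Since $\Phi_1(3,3)=4$, Theorem 1 will show that the list is complete, and that no two-term disjunction with $p=q=3$ has more. □

## 4 Marked spanning trees and an upper bound

In this section, we prove that $\nu(c(a))\le\Phi_K(p,q)$. Since $c(a)$ is continuous in $a$, Lemma 1 allows us to make the following assumption.

**Assumption 2** The entries of $a$ are linearly independent over $\mathbb Q$.

Let $G$ be the digraph with nodes $\mathcal I_+\cup\mathcal I_-\cup\{l^+,l^-\mid l\in\mathcal L\}$ and the following arcs, which are said to have *label* $l$:

- *ordinary* arcs $(i,l^+)$ of length $-a_{li}$, for $i\in\mathcal I_+$;
- *ordinary* arcs $(l^-,j)$ of length $a_{lj}$, for $j\in\mathcal I_-$;
- the *link* $(l^+,l^-)$.

Set $\eta_l=l/(k+1)^2$, so that $\sum_l\eta_l<1$. At time $\tau\ge0$, label $l$ has two *thresholds*

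$$\theta^1_l(\tau)=\eta_l\tau,\qquad \theta_l^2(\tau)=(1+\eta_l)\tau .$$

A link of *type* $b\in\{1,2\}$ has length $\theta_l^b(\tau)$. Cycles and trees of $G$ are understood without regard to orientation.

Given node potentials $\pi$, the *slack* of an arc $e$ is $\pi_{\mathrm{tail}(e)}-\pi_{\mathrm{head}(e)}+\mathrm{length}(e)$. The arc is *tight* if its slack is zero. We write $\omega_l=\pi_{l^-}-\pi_{l^+}$, and we call a link tight if $\omega_l$ equals one of its thresholds. A vector $\delta\in\mathbb R^{\mathcal I_+\cup\mathcal I_-}$ extends to a potential by

$$\pi_{l^+}=\min_{i\in\mathcal I_+}(\delta_i-a_{li}),\qquad \pi_{l^-}=\max_{j\in\mathcal I_-}(\delta_j-a_{lj}).\tag{4}$$

If $\delta_0=0$, then $\delta\in D(c(a))$ if and only if $\omega_l\le0$ for all $l$.

Consider a cycle with a direction of traversal and a type for each of its links. Its *signed length* is the sum of its forward arc lengths minus the sum of its backward arc lengths. This equals the corresponding signed sum of slacks, and it has the form $\lambda(a)+\gamma\tau$. Here $\gamma$ is rational, and $\lambda$ is a linear form with coefficients in $\{0,\pm1\}$. The links form a matching, so the cycle contains an ordinary arc and $\lambda(a)\ne0$. We call $\tau$ *critical* if some such cycle has signed length zero at $\tau$. There are finitely many critical times, and $0$ is not one of them.

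**Lemma 2** *For any potential, the tight arcs contain no cycle at a noncritical time, and at most one cycle at a critical time.*

*Proof* A tight cycle has signed length zero, which proves the first claim. Suppose that two tight cycles give $\lambda(a)+\gamma\tau=\lambda'(a)+\gamma'\tau=0$. Then $\gamma,\gamma'\neq0$, and Assumption 2 implies that $\gamma'\lambda=\gamma\lambda'$ as linear forms. The cycles therefore have the same ordinary arcs. Their symmetric difference has even degrees and lies in a matching, so it is empty. □

A *marked tree* $T$ is a spanning tree of $G$ in which every node $l^\pm$ meets an ordinary arc, together with a type for each link of $T$. Let $d_l^+$ and $d_l^-$ be the numbers of ordinary arcs of $T$ at $l^+$ and $l^-$. There is a unique potential $\pi^T(\tau)$ with $\pi_0=0$ that gives zero slack to all arcs of $T$, and it is affine in $\tau$. We say that $T$ is *feasible* at $\tau$ if all ordinary arcs have nonnegative slack. In that case, $\pi^T(\tau)$ satisfies (4).

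For $\tau>0$, Table 1 assigns a weight to each label according to the *position* of $\omega_l$ and the degrees $(d^+,d^-)=(d_l^+,d_l^-)$. Brackets denote indicators, and all weights are zero if a degree is zero.

**Table 1** Label weights $w$ and their series $\sum w(d^+,d^-)X^{d^+-1}Y^{d^--1}$

| Position | Weight | Series |
|---|---|---|
| $\omega_l<\theta_l^1$ | $[d^+=d^-=1]$ | $1$ |
| $\omega_l=\theta_l^1$ | $[\min\{d^+,d^-\}=1]$ | $P=\dfrac{1-XY}{(1-X)(1-Y)}$ |
| $\theta_l^1<\omega_l<\theta_l^2$ | $[d^+=2,\,d^-\ge2]+[d^+\ge2,\,d^-=2]$ | $M=\dfrac{XY}{1-X}+\dfrac{XY}{1-Y}$ |
| $\omega_l=\theta_l^2$ | $[\min\{d^+,d^-\}\ge2]$ | $R=\dfrac{XY}{(1-X)(1-Y)}$ |
| $\omega_l>\theta_l^2$ | $0$ | $0$ |

The weight of a marked tree is the product of its label weights. For noncritical $\tau>0$, let $N(\tau)$ be the total weight of the marked trees that are feasible at $\tau$.

The weights are chosen to satisfy the identities

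$$(X+Y)P+1-M=P,\qquad (X+Y)R+M=2R,\tag{5}$$

which follow by clearing denominators. Let $w^{=}$, $w^{<}$, and $w^{>}$ be the weight functions at, just below, and just above the threshold of type $b$. Comparing coefficients in (5) gives, for $d^+,d^-\ge1$,

$$w^=(d^+-1,d^-)+w^=(d^+,d^--1)+w^<(d^+,d^-)-w^>(d^+,d^-)=b\,w^=(d^+,d^-).\tag{6}$$

**Proposition 3** *For sufficiently small $\tau>0$, it holds that $N(\tau)\ge\nu(c(a))$.*

*Proof* Extend a vertex $\delta$ of $D(c(a))$ by (4), and let $T$ be its set of tight arcs at time $0$. Constraint $(i,j)$ is tight if and only if $T$ contains a path $i,l^+,l^-,j$. Hence the arcs of $T$ whose labels satisfy $\omega_l=0$ already connect $\mathcal I_+\cup\mathcal I_-$. Every node $l^\pm$ meets a tight ordinary arc, so Lemma 2 shows that $T$ is a spanning tree. Moreover, $d_l^+=d_l^-=1$ whenever $\omega_l<0$, since $T$ would otherwise contain a cycle.

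Give a link of $T$ type 1 if $\min\{d_l^+,d_l^-\}=1$, and type 2 otherwise. All arcs outside $T$ have positive slack at time $0$. For small $\tau>0$, the marked tree is therefore feasible and has weight one. It determines $\delta$ through $\pi^T(0)$, so distinct vertices give distinct marked trees. □

The next result is the central step of the proof.

**Proposition 4** *The function $N$ is nondecreasing on the positive noncritical times.*

*Proof* The slack of an arc outside a marked tree is, up to sign, the signed length of its fundamental cycle. Feasibility and positions are therefore constant between consecutive critical times, and so is $N$.

Fix a critical time $\tau_0>0$. Every marked tree that is feasible just before or just after $\tau_0$ is feasible at $\tau_0$. We group the trees feasible at $\tau_0$ by their potential $\pi^T(\tau_0)$, and we show that the contribution of each group does not decrease.

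Let $H$ be the set of tight arcs of such a potential. Each link of $H$ inherits the type of the threshold it meets. Slacks of arcs outside $H$ keep their signs near $\tau_0$. If $H$ is a tree, the contribution does not change.

Otherwise, $H$ has exactly one cycle $C$ by Lemma 2. The group then consists of the trees $H-e$ for $e\in C$. If deleting $e$ makes a degree zero, then $H-e$ is not a marked tree, but it has weight zero and may be included. Traverse $C$ in the direction for which its signed length is $\gamma(\tau-\tau_0)$ with $\gamma>0$. Let $\epsilon_e=1$ for forward arcs and $\epsilon_e=-1$ for backward arcs. Under $\pi^{H-e}(\tau)$, the slack of $e$ is

$$\epsilon_e\gamma(\tau-\tau_0).\tag{7}$$

Let $w_l$ be the weight of label $l$ computed from its position at $\tau_0$ and its degrees in $H$. Suppose that $e$ has label $l$. Near $\tau_0$, every other label $m$ has weight $w_m$ in $H-e$. By (7), the tree $H-e$ changes $N$ at $\tau_0$ as follows.

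- If $e$ is ordinary, then $H-e$ is feasible only after $\tau_0$ when $\epsilon_e=1$, and only before $\tau_0$ when $\epsilon_e=-1$. The position of $l$ is that in $H$, and one of its degrees is reduced by one. The change is $\epsilon_e$ times the weight of $H-e$.
- If $e$ is a link, then $H-e$ is feasible on both sides of $\tau_0$, and $\omega_l$ crosses the threshold. The change is $\epsilon_e(w^<-w^>)\prod_{m\ne l}w_m$, with $w^<$ and $w^>$ evaluated at the degrees of $l$ in $H$.

We now add these changes for a fixed label $l$. Suppose first that $C$ does not contain the link of $l$. Then $C$ contains either no ordinary arc at $l^+$, or two of opposite signs. Deleting either of the two gives the same weight, so their changes cancel. The same holds at $l^-$.

Suppose next that $C$ contains the link of $l$, with sign $\epsilon_l$ and type $b_l$. Then $C$ contains exactly one ordinary arc at $l^+$ and one at $l^-$, both of sign $\epsilon_l$. By (6), the three changes add up to $\epsilon_lb_l\prod_{m\in\mathcal L}w_m$.

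The total change of the group is thus

$$\Big(\prod_{m\in\mathcal L}w_m\Big)\sum_{l}\epsilon_lb_l,\tag{8}$$

where the sum runs over the links of $C$. The links are the only arcs between $\mathcal I_+\cup\{l^+\mid l\in\mathcal L\}$ and the remaining nodes, and they all point the same way. Hence $\sum_l\epsilon_l=0$, and

$$0<\gamma=\sum_l\epsilon_l(b_l-1+\eta_l)=\sum_l\epsilon_lb_l+\sum_l\epsilon_l\eta_l<\sum_l\epsilon_lb_l+1 .$$

Since $\sum_l\epsilon_lb_l$ is an integer, it is nonnegative. So is (8). □

**Example 2** Let $K=1$ and $p=q=2$. Suppose that label 1 is the unique minimizer in all four entries of (3), so that there is a single facet. Its marked tree has a type-2 link for label 1, with degrees $(2,2)$, while label 2 has degrees $(1,1)$ and $\omega_2<0$. As $\tau$ grows, $\omega_2$ rises at the same rate as $\omega_1$ and reaches $\theta_2^1$. At that time, (8) equals $2-1=1$. Afterwards, the link of label 2 replaces that of label 1. Label 1 then lies between its thresholds and has weight $2=\Phi_1(2,2)$. □

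To study large times, we use the uniqueness part of Balinski's signature theorem [3]. We include its short proof.

**Lemma 3** *For $\delta\in\mathbb R^{\mathcal I_+}$, let $I_l(\delta)=\arg\min_i(\delta_i-a_{li})$. Suppose that the bipartite graph joining each $l$ to $I_l(\delta)$ is connected. If $|I_l(\delta')|=|I_l(\delta)|$ for all $l$, then $\delta'-\delta$ is constant. The same holds on $\mathcal I_-$, with maxima in place of minima.*

*Proof* Suppose that $S=\arg\min_i(\delta'_i-\delta_i)$ is a proper subset of $\mathcal I_+$. By connectivity, some $I_l(\delta)$ meets both $S$ and its complement. Then $I_l(\delta')=I_l(\delta)\cap S$ is smaller than $I_l(\delta)$, a contradiction. The statement for $\mathcal I_-$ follows by changing signs. □

We write $[X^rY^s]F$ for the coefficient of $X^rY^s$ in a series $F$.

**Proposition 5** *For sufficiently large $\tau$, it holds that*

$$N(\tau)\le[X^{p-1}Y^{q-1}]\ \frac{1-RM^K}{1-X-Y}.\tag{9}$$

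*Proof* Let $\Lambda$ be four times the largest absolute entry of $a$. By (4), every feasible marked tree satisfies $|\omega_l-\omega_m|\le\Lambda$ for all $l,m$. For large noncritical $\tau$, the thresholds

$$\theta^1_1<\dots<\theta^1_k<\theta^2_1<\dots<\theta^2_k$$

are more than $\Lambda$ apart. A feasible marked tree $T$ thus has at most one link. Being connected, it has exactly one, say of label $m$ and type $b$.

Deleting this link leaves a tree on each side of $G$. Hence $\sum_l(d_l^+-1)=p-1$ and $\sum_l(d_l^--1)=q-1$. By Lemma 2, these two trees contain all tight ordinary arcs. Lemma 3 then shows that $m$, $b$, and the degrees determine $T$.

Every $\omega_l$ lies within $\Lambda$ of $\theta_m^b$. If $b=1$, then labels $l<m$ lie between their thresholds, and labels $l>m$ lie below both. If $b=2$, then labels $l<m$ lie above both thresholds, so the weight vanishes unless $m=1$. In that case, all other labels lie between their thresholds. As the weights are nonnegative, $N(\tau)$ is at most the coefficient of $X^{p-1}Y^{q-1}$ in

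$$P\,(1+M+\dots+M^K)+RM^K.$$

By (5), $(1-X-Y)P=1-M$ and $(1-X-Y)R=M-R$. Multiplying the last series by $1-X-Y$ therefore gives $1-M^{K+1}+(M-R)M^K=1-RM^K$. □

The following identity is proved in the Appendix.

**Proposition 6** *The two definitions of $\Phi_K(p,q)$ agree when $\min\{p,q\}=k$. For all $p,q\ge1$, the right-hand side of (9) equals $\Phi_K(p,q)$.*

Propositions 1–6 and Lemma 1 yield the upper bound.

**Theorem 1** *For every real matrix $a$, it holds that $\nu(c(a))\le\Phi_K(p,q)$. Consequently, under Assumption 1, $\operatorname{cl\,conv}(Q)$ has at most $\Phi_K(p,q)$ nontrivial facets.* □

## 5 Tableaux that attain the bound

In this section, we drop Assumption 2 and construct a matrix $a$ with $\nu(c(a))=\Phi_K(p,q)$. We use a classical property of Monge matrices; see [8].

**Lemma 4** *Assign strictly increasing values $\rho_\alpha$ to the rows of a grid and strictly increasing values $\sigma_\beta$ to its columns. For every staircase $S$, there are numbers $\phi_\alpha$ and $\chi_\beta$ such that $\phi_\alpha-\chi_\beta\ge\rho_\alpha\sigma_\beta$ for all cells $(\alpha,\beta)$, with equality exactly on $S$.*

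*Proof* The cells of $S$ form a spanning tree on the rows and columns, so the equalities have a solution. Let $\Delta_{\alpha\beta}=\phi_\alpha-\chi_\beta-\rho_\alpha\sigma_\beta$. If $S$ passes from column $\beta$ to column $\beta+1$ in row $\alpha'$, then

$$\Delta_{\alpha,\beta+1}-\Delta_{\alpha\beta}=(\rho_{\alpha'}-\rho_\alpha)(\sigma_{\beta+1}-\sigma_\beta).$$

Along each row, $\Delta$ thus decreases strictly until it reaches $S$, is zero on $S$, and increases strictly afterwards. □

**Proposition 7** *If $\min\{p,q\}\le k$, then $\nu(c(a))\ge\Phi_K(p,q)$ for some $a$.*

*Proof* Choose increasing values $\rho_i$ and $\sigma_j$, and set $c_{ij}=-\rho_i\sigma_j$. By Lemma 4, each of the $\binom{p+q-2}{p-1}$ staircases gives a different vertex of $D(c)$.

It remains to write $c$ in the form (3). If $p\le k$, use one label $l$ for each $i\in\mathcal I_+$. Set $a_{li}=0$ and $a_{lj}=c_{ij}$, and make $a_{li'}$ very negative for the other $i'\in\mathcal I_+$. Repeat a row to reach $k$ labels. The case $q\le k$ is symmetric. □

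Now assume that $p'=p-k\ge1$ and $q'=q-k\ge1$. Write

$$\mathcal I_+=\{i_1,\dots,i_k\}\cup I',\qquad\mathcal I_-=\{j_1,\dots,j_k\}\cup J'.$$

Number the elements $i\in I'$ by $\bar\rho_i=1,\dots,p'$ and the elements $j\in J'$ by $\bar\sigma_j=1,\dots,q'$. Fix a small $\kappa\in(0,1/p')$ and then a large $B$. Set $\rho_i=\kappa\bar\rho_i$ and $\sigma_j=k+1+\kappa\bar\sigma_j$. For distinct labels $l$ and $m$, define

$$\begin{aligned}a_{l,i_l}&=0,& a_{m,i_l}&=-2B,& a_{li}&=\rho_i\,l\quad(i\in I'),\\ a_{l,j_l}&=0,& a_{m,j_l}&=B-ml,& a_{lj}&=-l\,\sigma_j\quad(j\in J').\end{aligned}\tag{10}$$

For $u\in\mathbb R^{\mathcal L}$, let

$$\delta_i(u)=\max_l(u_l+a_{li})\quad(i\in\mathcal I_+),\qquad\delta_j(u)=\min_l(u_l+a_{lj})\quad(j\in\mathcal I_-).$$

This is the logarithmic form of the disjunctive cut with multipliers $e^{u_l}$. After a shift that makes $\delta_0=0$, it belongs to $D(c(a))$.

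Let $\Gamma(u)$ be the graph that joins each column to the labels attaining its maximum or minimum. Call $u$ *admissible* if $\Gamma(u)$ is connected and each label $l$ is adjacent to both $i_l$ and $j_l$. If $i\in\mathcal I_+$ and $j\in\mathcal I_-$ are adjacent to a common label, then constraint $(i,j)$ is tight. An admissible $u$ therefore gives a vertex. Since $\delta_{i_l}(u)=u_l$, this vertex determines $u$ up to a constant, and hence determines $\Gamma(u)$.

**Proposition 8** *The matrix (10) satisfies $\nu(c(a))\ge\Phi_K(p,q)$.*

*Proof* We construct two families of admissible vectors, all with different graphs. In both families, $\max_l u_l-\min_lu_l\le B+O(1)$, where $O(1)$ denotes a quantity independent of $B$. Hence $i_l$ is adjacent to $l$ and to no other label.

*First family.* Partition $\mathcal L$ into nonempty sets $Z$ and $W$. Form a grid whose rows are $I'$ followed by $W$, and whose columns are $Z$ followed by $J'$. Give row $i\in I'$ the value $\rho_i$, column $j\in J'$ the value $\sigma_j$, and each label its own index as value. Order the rows and columns by value. Let $S$ be a staircase with no cell in $I'\times J'$, and take $\phi,\chi$ from Lemma 4. Set

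$$u_l=B+\chi_l\quad(l\in Z),\qquad u_m=\phi_m\quad(m\in W).$$

For large $B$, the graph $\Gamma(u)$ is as follows.

- For $i\in I'$, the maximum is attained in $Z$. There, $u_l+a_{li}\le B+\phi_i$, with equality exactly when $(i,l)\in S$.
- For $j\in J'$, the minimum is attained in $W$. There, $u_m+a_{mj}\ge\chi_j$, with equality exactly when $(m,j)\in S$.
- For $l\in Z$ and $m\in W$, we have $u_m+a_{m,j_l}=B+\phi_m-ml\ge u_l$, with equality exactly when $(m,l)\in S$. The other labels of $Z$ give $2B+O(1)$. Thus $j_l$ is adjacent to $l$ and to those $m\in W$ with $(m,l)\in S$.
- For $m\in W$, column $j_m$ is adjacent only to $m$.

Contracting the edges $\{l,i_l\}$ and $\{l,j_l\}$ turns $\Gamma(u)$ into the tree $S$, so $u$ is admissible. The graph determines $Z$, which is the set of labels $l$ such that $j_l$ has another neighbor or $l$ has a neighbor in $I'$. It then determines $S$.

To count these staircases, suppose that $S$ leaves the rows $I'$ in the $(r+1)$th column of $Z$ and enters the columns $J'$ with $s$ rows remaining below. The initial part can be chosen in $h_r(p')$ ways and the final part in $h_s(q')$ ways. The middle part, inside $W\times Z$, has $|Z|-1-r$ steps to the right and $|W|-1-s$ steps down. In particular, $r+s\le K-1$. Summing over $Z$, Vandermonde's identity gives

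$$\sum_z\binom kz\binom{K-1-r-s}{z-1-r}=\binom{2K-r-s}{K-r}.$$

The first family thus accounts for all terms of (2) with $r+s\le K-1$.

*Second family.* Choose $Z$ and $W$ with $Z\cup W=\mathcal L$ and $Z\cap W=\{k\}$. Choose a staircase $S'$ of $I'\times Z$ and a staircase $S''$ of $W\times J'$. Apply Lemma 4 to each, using the values $\bar\rho_i$, $\bar\sigma_j$, and the label indices. Normalize the resulting pairs $(\phi',\chi')$ and $(\phi'',\chi'')$ so that $\chi'_k=\phi''_k=0$. Set

$$u_l=\kappa\chi'_l\quad(l\in Z),\qquad u_m=(m-k)(k+1)+\kappa\phi''_m\quad(m\in W).$$

For $i\in I'$ and $l\in Z$, we have $u_l+a_{li}=\kappa(\chi'_l+\bar\rho_il)$. Labels outside $Z$ give at most $-(k+1)+O(\kappa)$.

For $j\in J'$ and $m\in W$, we have $u_m+a_{mj}=-k(k+1)+\kappa(\phi''_m-m\bar\sigma_j)$. Labels outside $W$ give at least $-(k-1)(k+1)+O(\kappa)$.

For small $\kappa$, the edges at $I'$ are therefore those of $S'$, and the edges at $J'$ are those of $S''$. For large $B$, each $j_l$ is adjacent only to $l$. The trees $S'$ and $S''$ share the label $k$, so $u$ is admissible. Its graph determines $(Z,W,S',S'')$. It differs from every graph of the first family, in which some $j_l$ has two neighbors.

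With $|Z|=r+1$ and $|W|=s+1$, we have $r+s=K$, and there are $\binom Kr h_r(p')h_s(q')$ choices. These are the remaining terms of (2). □

**Theorem 2** *For all $K,p,q\ge1$, there is a rational tableau satisfying Assumption 1, with $|\mathcal I_+|=p$, $|\mathcal I_-|=q$, and $n=p+q-1$, for which $\operatorname{cl\,conv}(Q)$ has exactly $\Phi_K(p,q)$ nontrivial facets.*

*Proof* Propositions 2, 7, and 8 give a tableau with nonzero entries and at least $\Phi_K(p,q)$ nontrivial facets. By Lemma 1, every sufficiently close rational tableau has at least as many. Theorem 1 gives equality. □

**Remark 1** Let $p,q>k$, and consider a staircase of the $p\times q$ grid that meets the lower-left $k\times k$ block. Suppose that it enters the block in column $r+1$ and leaves it in row $p-s$. There are $h_r(p-k)h_s(q-k)\binom{2K-r-s}{K-r}$ such staircases, and each has $2K-r-s+1$ cells in the block. This number is at least $K+1$ exactly when $r+s\le K$, which proves the interpretation of (2) given in Sect. 2.

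## 6 Consequences of the bound

We first maximize over the sizes of the two classes of columns.

**Theorem 3** *Among the sets (1) in $\mathbb R^n$ that satisfy Assumption 1, the maximum number of nontrivial facets of $\operatorname{cl\,conv}(Q)$ is*

$$\Phi_K\Big(\Big\lfloor\frac{n+1}2\Big\rfloor,\Big\lceil\frac{n+1}2\Big\rceil\Big).$$

*For fixed $K$, this number equals $\binom{2K}{K}\dfrac{n^K}{2^KK!}+O(n^{K-1})$.*

*Proof* By its definition, $\Phi_K$ is symmetric and nondecreasing in each argument. By Theorems 1 and 2, it suffices to show that $\Phi_K(p+1,q-1)\ge\Phi_K(p,q)$ when $p<q$. If $p<k$, this is the unimodality of the binomial coefficients.

Let $p\ge k$. Formula (2) can be written as

$$\Phi_K(p,q)=[X^KY^K]\ \frac{(X+Y)^K}{(1-X-Y)(1-X)^{p-k}(1-Y)^{q-k}}.\tag{11}$$

Hence

$$\Phi_K(p+1,q-1)-\Phi_K(p,q)=[X^KY^K]\ \frac{(X-Y)\,F}{(1-Y)^{q-p-1}},$$

where

$$F=\frac{\sum_{m\ge K}(X+Y)^m}{\big((1-X)(1-Y)\big)^{p-k+1}}.$$

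Products of symmetric unimodal polynomials with nonnegative coefficients are again symmetric and unimodal [13, Proposition 1]. Therefore every homogeneous component of $F$ has symmetric and unimodal coefficients. For $0\le r\le K$, it follows that

$$[X^KY^{K-r}](X-Y)F=[X^{K-1}Y^{K-r}]F-[X^KY^{K-r-1}]F\ge0,$$

because $|r-1|\le r+1$. The difference above is a nonnegative combination of these coefficients.

For the asymptotic formula, only the terms of (2) with $r+s=K$ have degree $K$ in $n$. Their leading parts add up to

$$\sum_{r+s=K}\binom Kr\frac{(n/2)^K}{r!\,s!}=\binom{2K}K\frac{n^K}{2^KK!}.\qquad\square$$

**Example 3** For $p,q\ge2$, we have $\Phi_1(p,q)=p+q-2$. For $p,q\ge3$, we have

$$\Phi_2(p,q)=\binom{p+q-2}2+(p-3)(q-3).$$

Table 2 lists some maxima for $n=19$. The bound of [4] gives $48620$ for every $K$. □

**Table 2** Maximum number of nontrivial facets for $n=19$

| $K$ | 1 | 2 | 3 | 4 | 8 | $\ge9$ |
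|---|---|---|---|---|---|---|
| Facets | 18 | 202 | 1392 | 6110 | 48364 | 48620 |

Our results also refine the theorem of Balinski and Russakoff without reference to cutting planes. The vertices of $D(c)$ correspond to the maximal cells of the regular subdivision of a product of two simplices induced by $c$. They also correspond to the zero-dimensional cells of the tropical polytope generated by the rows of $c$; see [6].

**Corollary 1** *Let $k\ge2$. Among real $p\times q$ matrices $c$ of Barvinok rank at most $k$, the maximum number of vertices of $D(c)$, and hence of the cells just described, is $\Phi_{k-1}(p,q)$. If $\min\{p,q\}>k$, this number is at most $\binom{p+q-2}{p-1}-2^{k-1}$, with equality when $p=q=k+1$.*

*Proof* The first claim follows from Theorem 1 and Propositions 7 and 8. By Proposition 6, the difference $\binom{p+q-2}{p-1}-\Phi_K(p,q)$ equals

$$[X^{p-k-1}Y^{q-k-1}]\ \frac{\big(\frac1{1-X}+\frac1{1-Y}\big)^K}{(1-X)(1-Y)(1-X-Y)}.$$

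The numerator has nonnegative coefficients and constant term $2^K$. Every coefficient of the reciprocal of the denominator is at least one, and its constant term is one. □

## 7 Conclusion

We have determined the worst-case number of nontrivial facets of the disjunctive relaxation of a cardinality-constrained simplex tableau. The count depends on the cardinality threshold because the threshold limits the Barvinok rank of the associated transportation costs. The same argument gives the exact maximum number of vertices of dual transportation polyhedra under such a rank restriction. The results concern the facets of the relaxation (1), not those of the convex hull of the CCLP itself. We do not know whether the tableaux of Sect. 5 also maximize the number of lower-dimensional faces that meet the interior of the orthant.

## A Appendix: Proof of Proposition 6

*Proof* Let $\psi(p,q)$ be the right-hand side of (9). For $p,q\ge k$, let $\varphi(p,q)$ be the sum in (2). Expanding the right-hand side of (11) shows that it equals $\varphi(p,q)$.

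We have

$$RM^K=(XY)^k\sum_{r+s=K}\binom Kr(1-X)^{-r-1}(1-Y)^{-s-1}.\tag{12}$$

If $\min\{p,q\}\le k$, the series (12) does not contribute to $\psi(p,q)$, so $\psi(p,q)=\binom{p+q-2}{p-1}$.

For $p=k\le q$, only the terms with $r=0$ remain in (2), and

$$\varphi(k,q)=\sum_{s=0}^Kh_s(q-k)\,h_{K-s}(k)=h_K(q)=\binom{k+q-2}{k-1}.$$

The case $q=k$ is symmetric. Thus $\varphi$ and $\psi$ agree with the binomial coefficient when $\min\{p,q\}=k$.

Now let $p,q>k$, and set

$$E=\sum_{r+s=K}\binom Krh_r(p-k)\,h_s(q-k).$$

By (12),

$$\psi(p,q)-\psi(p-1,q)-\psi(p,q-1)=-[X^{p-1}Y^{q-1}]RM^K=-E.$$

By (11) and the identity $1-(1-X)-(1-Y)=-(1-X-Y)$,

$$\varphi(p,q)-\varphi(p-1,q)-\varphi(p,q-1)=-[X^KY^K]\frac{(X+Y)^K}{(1-X)^{p-k}(1-Y)^{q-k}}=-E.$$

Induction on $p+q$ shows that $\varphi=\psi$ for all $p,q\ge k$. □

## References

1. Allamigeon, X., Gaubert, S., Katz, R.D.: The number of extreme points of tropical polyhedra. J. Comb. Theory Ser. A **118**, 162–189 (2011)
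2. Balas, E.: Disjunctive programming. Ann. Discrete Math. **5**, 3–51 (1979)
3. Balinski, M.L.: The Hirsch conjecture for dual transportation polyhedra. Math. Oper. Res. **9**(4), 629–633 (1984)
4. Balinski, M.L., Russakoff, A.: Faces of dual transportation polyhedra. Math. Program. Study **22**, 1–8 (1984)
5. Develin, M., Santos, F., Sturmfels, B.: On the rank of a tropical matrix. In: Combinatorial and Computational Geometry, MSRI Publications, vol. 52, pp. 213–242. Cambridge University Press (2005)
6. Develin, M., Sturmfels, B.: Tropical convexity. Doc. Math. **9**, 1–27 (2004)
7. Gathmann, A., Markwig, H.: The numbers of tropical plane curves through points in general position. J. Reine Angew. Math. **602**, 155–177 (2007)
8. Hoffman, A.J.: On simple linear programming problems. In: Convexity, Proceedings of Symposia in Pure Mathematics, vol. 7, pp. 317–327. American Mathematical Society (1963)
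9. Ibaraki, T.: The use of cuts in complementary programming. Oper. Res. **21**(1), 353–359 (1973)
10. Kim, J., Tawarmalani, M., Richard, J.-P.P.: On cutting planes for cardinality-constrained linear programs. Math. Program. **178**, 417–448 (2019)
11. Nguyen, T.T.: Convexification techniques for complementarity and multilinear constraints. Ph.D. thesis, University of Florida (2013)
12. Qu, Y., Lee, J.: More on disjunctive convex hulls of generalized cross polytopes. arXiv:2610.05560 (2026)
13. Stanley, R.P.: Log-concave and unimodal sequences in algebra, combinatorics, and geometry. Ann. N. Y. Acad. Sci. **576**, 500–535 (1989)
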